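# Pricing without the Outside Market Share in a Separable Representative Consumer Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven pricing with a separable representative consumer model takes the share of the outside option as an input. We ask what can be done when the seller sees only its own sales and the market size changes arbitrarily between experiments, so that only the sales mix is informative. With at least three products and interior demand, the mix determines demand near a price vector up to a constant factor if and only if the mix is not logit there. The factor does not affect optimal prices. The result needs no parametric form, and it fails with two products or without separability. Under two-sided curvature bounds, we also give a fixed design of $O(\delta^{-3})$ experiments, with no explicit dependence on the number of products. If the mix is measured with relative error $\delta$, the resulting prices lose an $O(\delta/\kappa)$ fraction of the best profit available near the current prices, where $\kappa$ measures the distance of two probe products from logit. No number of experiments can improve the order $\delta/\kappa$ in the worst case.

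*Key words:* Representative Consumer Model, Data-Driven Pricing, Unobserved Market Size, Identification

## 1. Introduction

A seller of $n$ products posts prices $\boldsymbol p_t$ in period $t$ and sells $M_t x_j(\boldsymbol p_t)$ units of product $j$. Here $x_j$ is a choice probability and $M_t$ is the number of potential customers. If total sales rise after a price cut, the cut may have converted customers who would not otherwise have bought, or the market may simply have been larger that week. The two explanations call for different prices. They are hard to separate because price changes tend to coincide with holidays and advertising.

Yan et al. (2022) propose a nonparametric approach to multi-product pricing, based on the separable representative consumer model (SRCM). They recover the model from pricing experiments and then optimize against it. Their method needs the outside market share in every period, which amounts to knowing $M_t$. They acknowledge that this requirement looks strong, and point to external market intelligence as a source.

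We ask whether the requirement is needed at all. We leave $M_t$ unrestricted, so it may depend on prices in any way. Total sales then carry no information, and all that remains is the *sales mix*, the fraction of the seller's sales that goes to each product. Under the multinomial logit (MNL) model, the mix says nothing about the outside option. We show that, with three or more products, a logit mix is the only obstacle within the SRCM family.

### 1.1. The Model and the Sales Mix

Index the products by $1,\dots,n$ and the outside option by $0$. In an SRCM, the demand $\boldsymbol x(\boldsymbol p)$ solves

$$
\max\Big\{-\sum_{j=1}^n p_jx_j-\sum_{j=0}^n C_j(x_j)\ :\ \boldsymbol x\ge 0,\ \sum_{j=0}^n x_j=1\Big\}. \tag{1}
$$

Each $C_j$ is continuous and strictly convex on $[0,1]$, and continuously differentiable on $(0,1)$. Base utilities and a common price sensitivity are absorbed into the $C_j$. The solution is unique and continuous in $\boldsymbol p$. We call it *interior* if all $n+1$ shares are positive. With costs $\boldsymbol w$, profit per potential customer is $\sum_{j\ge1}(p_j-w_j)x_j(\boldsymbol p)$.

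Let $S=1-x_0$ be total demand and let $s_j=x_j/S$ be the mix. We work in logarithms:

$$
y_j=\log x_j,\quad f_j(y)=C_j'(e^y)\quad(j\ge1),\qquad y_0=\log S,\quad f_0(y)=-C_0'(1-e^y).
$$

Note that $y_0$ refers to total demand, not to $x_0$. All the $f_j$ are continuous and strictly increasing. By the optimality conditions of (1), an interior vector is the demand at $\boldsymbol p$ if and only if

$$
p_j+f_j(y_j)+f_0(y_0)=0\quad(j=1,\dots,n),\qquad e^{y_0}=\sum_{j=1}^n e^{y_j}. \tag{2}
$$

In particular, demand maps the open set of prices with interior demand homeomorphically onto the interior of the simplex.

Two demand functions are *proportional* on a set of prices if $\tilde x_j=c\,x_j$ there for all $j\ge1$ and one constant $c>0$. Sales cannot reveal $c$, because it can be absorbed into $M_t$. This is harmless for pricing, since proportional demands rank all price vectors in the same way.

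Our contributions are as follows.

- **Identification.** For $n\ge3$ and interior demand, the mix identifies demand locally up to scale if and only if it is not locally logit (Theorem 1). We also give the exact condition under full price variation (Corollary 1), and a counterexample for $n=2$.
- **Competitor reactions.** Suppose the outside utility responds to the seller's prices in an unknown continuous way, and demand remains injective. Identification survives unless $n-1$ products have logit sales ratios on some open set (Theorem 2).
- **Finite, noisy data.** Under curvature bounds, an explicit design yields a relative profit loss of $O(\delta/\kappa)$ for price changes near the current prices (Theorem 3). This order is optimal in $\delta$ and $\kappa$ (Theorem 4).

Section 2 reviews related work. Section 3 derives a markup formula that uses only the mix. Section 4 contains the identification and estimation results, and Section 5 concludes. The longer proofs are in Appendix A.

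## 2. Literature Review

### 2.1. Identification of Representative Consumer Models

The SRCM arises from the marginal distribution model of Natarajan et al. (2009), and it contains the additive perturbed utility model of Fudenberg et al. (2015). Feng et al. (2017) relate representative consumer models to welfare functions and to semiparametric choice. Allen and Rehbeck (2019) identify general perturbed utility models from mean demand. Ruan et al. (2022) characterize the assortment data that the marginal distribution model can generate.

Our starting point is Yan et al. (2022). They derive (2) in the original variables and show that it identifies the $C_j'$ up to a common constant when $x_0$ is observed.

### 2.2. Demand Estimation with an Unobserved Outside Option

In revenue management, missing no-purchase data are usually replaced by other information. Talluri and van Ryzin (2004) use a model of arrivals. Vulcano et al. (2012) use an external estimate of market share, and Abdallah and Vulcano (2021) study the identification of MNL from sales transactions. Xiong et al. (2026) calibrate an auxiliary predictor of no-purchase behavior.

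The closest work is in econometrics. Zhang (n.d.) proves point identification of random coefficients logit demand together with an explicit model of market size. The idea that nonlinearity in demand can reveal market size appears there. Bugni et al. (2026) derive the sharp identified set for random coefficients logit without outside shares, and show that plain logit is not point identified. We treat a different, infinite-dimensional family, with no model for market size. For this family we determine exactly when identification fails and how accuracy deteriorates near the failure.

Our main tool is Pexider's functional equation (see Aczél 1966), in an approximate form proved by a doubling argument in the spirit of Hyers (1941). The demand systems in Theorem 2 are an additive version of the generalized separability of Pollak (1972). The exception in that theorem, with one unrestricted product, resembles the one Hicks (1969) found for direct and indirect additivity.

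## 3. Pricing with the Sales Mix

The mechanism is easiest to see in a smooth model. Let $E_{jk}=\partial\log s_j/\partial p_k$. This matrix is unaffected by market size.

**Proposition 1.** *Let $n\ge3$, and let every $f_j$ be continuously differentiable with positive derivative. Consider a price vector with interior demand. For distinct products $i,j,k$,*

$$
b_j:=\frac{1}{f_j'(y_j)}=\frac{E_{jk}E_{ij}}{E_{ik}}-E_{jj}.
$$

*If this price vector is an unconstrained local maximizer of profit and $E_{13}\ne E_{23}$, then*

$$
p_j-w_j=\frac1{b_j}+\frac{E_{13}-E_{23}}{b_1E_{23}-b_2E_{13}},\qquad j=1,\dots,n. \tag{3}
$$

*Proof.* The Jacobian of prices with respect to $(x_1,\dots,x_n)$ is negative definite, so demand is differentiable. Put $a=f_0'(y_0)$ and $\beta_k=-\partial y_0/\partial p_k$. Differentiating (2) gives

$$
\partial y_j/\partial p_k=-b_j\mathbf 1\{j=k\}+ab_j\beta_k.
$$

Averaging over $j$ with weights $s_j$ gives $\beta_k=s_kb_k/(1+a\sum_j s_jb_j)>0$. Therefore

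$$
E_{jk}=-b_j\mathbf 1\{j=k\}+(1+ab_j)\beta_k,
$$

which proves the formula for $b_j$. It also gives

$$
E_{13}-E_{23}=a(b_1-b_2)\beta_3,\qquad b_1E_{23}-b_2E_{13}=(b_1-b_2)\beta_3.
$$

So the last fraction in (3) equals $a$. Finally, profit as a function of demand is $-\sum_j x_j[f_j(y_j)+f_0(y_0)+w_j]$. Its derivative in $x_j$ is $p_j-w_j-1/b_j-a$. Q.E.D.

The last term of (3) is the part of the markup that depends on the outside option. It can be read from the effect of a third product's price on the sales ratio of products 1 and 2. Under logit this effect vanishes, and the term becomes $0/0$.

## 4. A Data-Driven Approach without Outside Shares

### 4.1. Identification Problem

We now drop the smoothness assumed in Section 3.

**Definition 1.** A set of products has *logit ratios* on a set of prices if there are constants $\tau>0$ and $v_j$ such that $s_j\,e^{(p_j-v_j)/\tau}$ is the same for all these products at each such price. The mix is *logit near $\boldsymbol p$* if all $n$ products have logit ratios on a neighborhood of $\boldsymbol p$.

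**Definition 2.** Demand is *identified up to scale near $\boldsymbol p$* if every SRCM with interior demand and the same mix near $\boldsymbol p$ has proportional demand on some neighborhood of $\boldsymbol p$.

The next lemma serves both the exact and the noisy analysis.

**Lemma 1.** *Let $J$ be a closed interval of length $\ell>0$, let $L>0$, and let $m:J\to\mathbb R$. There is a number $\tau$, depending only on $m$ and $L$, with the following property. Suppose that $f$ is bounded on a closed interval $I$ of length $L$, and that some function $g$ satisfies*

$$
|g(z+r)-f(z)-m(r)|\le\eta\qquad(z\in I,\ r\in J).
$$

*Then there is a constant $c$ such that $|f(z)-\tau z-c|\le 22\eta L/\min\{\ell,L\}$ on $I$.*

**Theorem 1.** *Let $n\ge3$, and let demand be interior at $\boldsymbol p$. Demand is identified up to scale near $\boldsymbol p$ if and only if the mix is not logit near $\boldsymbol p$.*

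*Proof.* Suppose that a second model, marked with tildes, has interior demand and the same mix near $\boldsymbol p$. Then $\tilde y_j=y_j+r$ for $j=0,\dots,n$, where $r=\log(\tilde S/S)$. We regard $r$ as a continuous function of the true demand. By (2),

$$
\tilde f_j(y_j+r)+\tilde f_0(y_0+r)=f_j(y_j)+f_0(y_0),\qquad j=1,\dots,n. \tag{4}
$$

The left side is strictly increasing in $r$. Hence, for each $j$, the pair $(y_j,y_0)$ determines $r$.

Use $(y_1,\dots,y_{n-1},y_0)$ as coordinates, and take a small closed cube centered at the demand at $\boldsymbol p$. Consider two points of the cube with the same $y_0$. Since $n-1\ge2$, a third point of the cube shares $(y_1,y_0)$ with the first and $(y_2,y_0)$ with the second. All three have the same $r$. Thus $r=R(y_0)$ on the cube, for a continuous function $R$.

Suppose that $r$ is constant on no neighborhood of $\boldsymbol p$. The range $J$ of $R$ is then an interval of positive length. For each $\rho\in J$, choose $y_0$ with $R(y_0)=\rho$, and put $m(\rho)=f_0(y_0)-\tilde f_0(y_0+\rho)$. For $j\le n-1$, equation (4) becomes

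$$
\tilde f_j(y_j+\rho)=f_j(y_j)+m(\rho),
$$

where $y_j$ and $\rho$ vary independently. By Lemma 1 with $\eta=0$, the functions $f_1,\dots,f_{n-1}$ are affine on the sides of the cube, with a common slope.

Exchanging products $1$ and $n$ gives the same conclusion for $f_2,\dots,f_n$. Product 2 is in both lists. Hence there is one $\tau>0$ such that

$$
f_j(y)=\tau y-v_j\quad\text{near } y_j(\boldsymbol p),\qquad j=1,\dots,n. \tag{5}
$$

By (2), the mix is logit near $\boldsymbol p$.

Conversely, suppose that the mix is logit near $\boldsymbol p$. For each $b>0$, the MNL demand

$$
\tilde x_j=\frac{e^{(v_j-p_j)/\tau}}{b+\sum_k e^{(v_k-p_k)/\tau}}
$$

comes from an SRCM and has this mix. Two different values of $b$ give demands that are proportional on no open set. They cannot both be proportional to $\boldsymbol x$ near $\boldsymbol p$. Q.E.D.

The condition in Theorem 1 concerns the mix itself, so it is a property of what the seller observes. With wider price variation, a departure from logit in one region also helps elsewhere.

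**Corollary 1.** *Let $n\ge3$, and let $P$ be a connected open set of prices with interior demand. Consider all SRCMs with interior demand and the same mix on $P$.*

*(a) If the mix is logit near no point of $P$, their demands are all proportional on $P$. They therefore have the same optimal prices for every cost vector and every feasible set $\Omega\subseteq P$.*

*(b) Let $P$ consist of all prices with interior demand. Their demands are all proportional on $P$ if and only if there are no $\bar x\in(0,1)$, $\tau>0$ and $v_1,\dots,v_n$ such that $C_j'(x)=\tau\log x-v_j$ for all $j\ge1$ and $0<x<\bar x$.*

Both the third product and separability are needed.

**Example 1 (two products).** For $k\in\{1,3\}$, let $C_j'(x)=x^k-1$ for $j=1,2$, and let $C_0'(1-S)=-S^k$. Then (2) reads $1-p_j=x_j^k+S^k$. For $j=1,2$,

$$
x_j^3+S^3=(x_j+S)\,Q(\boldsymbol x),\qquad Q(\boldsymbol x)=x_1^2+x_1x_2+x_2^2.
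$$

So if $(x_1,x_2)$ is an interior demand of the cubic model, then $Q(\boldsymbol x)(x_1,x_2)$ is the demand of the linear model at the same prices. Both models have the mix

$$
s_1=\frac12+\frac{3(p_2-p_1)}{2(2-p_1-p_2)}.
$$

This mix is nowhere logit, because a logit mix is unchanged by a common price shift.

With zero costs, profit is the strictly concave function $S-x_1^{k+1}-x_2^{k+1}-S^{k+1}$. It is maximized at $p_1=p_2=k/(k+1)$. Thus one model recommends $1/2$ and the other $3/4$, although both have interior demand and the same mix around both recommendations.

**Remark 1 (no separability).** Let $V(\boldsymbol p)$ be the value of (1), so that $x_j=-\partial V/\partial p_j$. Take a smooth, strictly convex $\phi$ with $0<\phi'<1$. The function $u_0+\phi(V(u_0\mathbf 1-\boldsymbol u))$ is differentiable, convex and nondecreasing in the utilities $(u_0,\boldsymbol u)$. It also rises by $t$ when all utilities rise by $t$. Feng et al. (2017) show that the gradient of any such function is the demand of a representative consumer, not necessarily separable. Here that demand is $\phi'(V)x_j$. It has the same mix as $\boldsymbol x$, and it is proportional to $\boldsymbol x$ on no open set with interior demand.

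The outside option often includes competitors, who may react to the seller's prices. Giving it an unknown continuous utility $\xi(\boldsymbol p)$ adds $\xi(\boldsymbol p)$ to the left side of the first equation in (2). Accordingly, a *reactive SRCM* on an open set $P$ is a continuous, injective, interior demand function that satisfies

$$
p_j+f_j(y_j)+\lambda(\boldsymbol p)=0,\qquad j=1,\dots,n, \tag{6}
$$

where the $f_j$ are continuous and strictly increasing and $\lambda$ is any continuous function.

**Theorem 2.** *Let $n\ge3$, and consider a reactive SRCM on a connected open set $P$.*

*(a) Suppose that no $n-1$ products have logit ratios on a nonempty open subset of $P$. Then every reactive SRCM on $P$ with the same mix has proportional demand.*

*(b) Suppose that some $n-1$ products have logit ratios near $\boldsymbol p^0\in P$. Then some reactive SRCM on a neighborhood of $\boldsymbol p^0$ has the same mix, and its demand is proportional to the true demand on no open set.*

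In case (a), the mix determines the optimal prices in $P$ with the competitors' response taken into account, although neither that response nor the market size is observed.

### 4.2. Estimation and Price Optimization

We return to model (1), now with finitely many noisy experiments. Fix $0<d\le D$ and put $K=D/d$. Let $\mathcal F$ be the set of tuples $(f_0,\dots,f_n)$ of functions on $\mathbb R$ whose difference quotients all lie in $[d,D]$.

**Lemma 2.** *For $f\in\mathcal F$, system (2) has a unique solution at every $\boldsymbol p\in\mathbb R^n$. If $\|\boldsymbol p-\boldsymbol p'\|_\infty\le\gamma$, the solutions satisfy*

$$
|f_0(y_0)-f_0(y_0')|\le\gamma,\qquad |f_j(y_j)-f_j(y_j')|\le2\gamma\quad(j\ge1).
$$

*In particular, $|y_j-y_j'|\le2\gamma/d$ for all $j\ge0$.*

Thus each member of $\mathcal F$ defines a demand $x_j=e^{y_j}$. We do not require its total to be below one, since the scale is irrelevant.

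**The design.** Let $n\ge3$, let $\boldsymbol p^0$ be the current prices, and write $y_j^0=y_j(\boldsymbol p^0)$. Choose two probe products and label them 1 and 2. Choose $L>0$ and $A$ such that

$$
\chi:=1-e^{L}\big(s_1(\boldsymbol p^0)+s_2(\boldsymbol p^0)\big)>0,\qquad A\ge D\big(L+\log(1/\chi)\big). \tag{7}
$$

The seller moves the two probe prices separately and all other prices together:

$$
\mathcal P=\{\boldsymbol p^0+(u_1,u_2,u_3,u_3,\dots,u_3):\ \boldsymbol u\in[-A,A]^3\}.
$$

Given $\delta>0$, divide $[-A,A]^3$ into

$$
T=\lceil 2A/(d\delta)\rceil^3
$$

equal cubes, and run one experiment $\boldsymbol p_t$ at the center of each.

**Assumption 1.** Demand is interior for $\|\boldsymbol p-\boldsymbol p^0\|_\infty\le A$. For each $j\ge0$, the difference quotients of $f_j$ lie in $[d,D]$ on the interval of values that $y_j$ takes at these prices.

**Assumption 2.** The observed mixes satisfy $|\log\hat s_{tj}-\log s_j(\boldsymbol p_t)|\le\delta$ for all $t$ and $j$.

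In a smooth model, Assumption 1 says that $x_jC_j''(x_j)$ and $SC_0''(1-S)$ lie in $[d,D]$ over the relevant range. We extend each $f_j$ linearly, with slope $d$, outside that range and regard $f$ as a member of $\mathcal F$.

Put $I_j=[y_j^0-L/2,\ y_j^0+L/2]$ for $j=0,1,2$. The distance of the probe products from logit is

$$
\kappa=\frac1{DL}\ \inf_{\tau,c_1,c_2}\ \max_{j=1,2}\ \max_{z\in I_j}|f_j(z)-\tau z-c_j|. \tag{8}
$$

It is positive unless $f_1$ and $f_2$ are parallel straight lines on these intervals. Taking $\tau=D/2$ shows that $\kappa\le1/4$. The seller does not need to know $\kappa$.

**Estimation problem.** Following Yan et al. (2022), we minimize the worst violation of the optimality conditions. The logarithm of total demand in each period is now a decision variable $\sigma_t$:

$$
\min_{\tilde f\in\mathcal F,\ \boldsymbol\sigma\in\mathbb R^T}\ \max_{t,\ j\ge1}\ \big|p_{tj}+\tilde f_j(\log\hat s_{tj}+\sigma_t)+\tilde f_0(\sigma_t)\big|. \tag{9}
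$$

This is a finite problem. A finite set of points $(z,\varphi)$ lies on the graph of an admissible function exactly when every pair satisfies $d(z-z')\le\varphi-\varphi'\le D(z-z')$ in one of its two orders. So (9) is a linear program with two-term disjunctions, and its minimum is attained. The true model achieves a value of at most $D\delta$.

**Theorem 3.** *Use the design above, let Assumptions 1 and 2 hold, and let $\kappa>0$. Let $\tilde{\boldsymbol x}$ be the demand given by any feasible solution of (9) with value at most $D\delta$. There is a constant $r^*$ such that*

$$
|\log\tilde x_j(\boldsymbol p)-\log x_j(\boldsymbol p)-r^*|\le 2120\,K^3\,\frac{\delta}{\kappa} \tag{10}
$$

*for all $j\ge1$ and all $\boldsymbol p$ with $\|\boldsymbol p-\boldsymbol p^0\|_\infty\le dL/4$.*

*Let $\Omega$ be any nonempty compact set of such prices with $\boldsymbol p\ge\boldsymbol w$. A maximizer of fitted profit over $\Omega$ earns at least a fraction $1-4240K^3\delta/\kappa$ of the true maximum over $\Omega$.*

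The experiments lie in a three-dimensional set, but the guarantee holds on a full $n$-dimensional box. Given $d$, $D$, $A$ and $\kappa$, neither $T$ nor the error depends on $n$. The set $\Omega$ can encode arbitrary business constraints.

For comparison, the covering argument of Yan et al. (2022) uses $(n+1)^{\lceil1/\epsilon^2\rceil}$ experiments for accuracy $O(\epsilon)$, with outside shares observed. Their conclusion covers the whole simplex, whereas ours is local.

### 4.3. A Matching Lower Bound

The factor $1/\kappa$ is not an artifact of the design or of the estimator.

**Theorem 4.** *Let $n\ge3$, $d=1/2$, $D=2$, $L=1/3$, $A\ge7$, $0<\kappa\le1/8$ and $\delta>0$, and let costs be zero. There are a base price $\boldsymbol p^0$, a two-point set $\Omega$ as in Theorem 3, and two SRCMs that satisfy (7) and Assumption 1 with this value of $\kappa$, for which the following holds.*

*Consider any procedure, possibly randomized, that observes the mix at any number of adaptively chosen prices and then selects a point of $\Omega$. For one of the two models, and some observations that satisfy Assumption 2, its expected relative profit loss is at least $\min\{1,\delta/\kappa\}/4800$.*

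## 5. Concluding Remarks

With three or more products and interior demand, the SRCM does not need the outside market share for pricing unless the mix is locally logit. This is a property of separability, and Remark 1 shows that it disappears in the general representative consumer model. It is also fragile near logit, where worst-case errors grow like $1/\kappa$. External market intelligence is therefore most valuable when the sales mix is close to logit.

Several questions remain open. We have not classified the two-product exceptions, of which Example 1 is one. We do not know whether (9) can be solved in polynomial time, and we do not claim that $O(\delta^{-3})$ experiments are necessary. The numerical constants are not optimized, and we have not tested the method on sales data.

## References

Abdallah, T., G. Vulcano. 2021. Demand estimation under the multinomial logit model from sales transaction data. *Manufacturing & Service Operations Management* **23**(5).

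Aczél, J. 1966. *Lectures on Functional Equations and Their Applications*. Academic Press.

Allen, R., J. Rehbeck. 2019. Identification with additively separable heterogeneity. *Econometrica* **87**(3).

Bugni, F. A., J. L. Horowitz, L. Zhang. 2026. Demand estimation without outside good shares. arXiv:2602.19154.

Feng, G., X. Li, Z. Wang. 2017. On the relation between several discrete choice models. *Operations Research* **65**(6). See also Theorem 2 of arXiv:1503.01854.

Fudenberg, D., R. Iijima, T. Strzalecki. 2015. Stochastic choice and revealed perturbed utility. *Econometrica* **83**(6).

Hicks, J. R. 1969. Direct and indirect additivity. *Econometrica* **37**(2).

Hyers, D. H. 1941. On the stability of the linear functional equation. *Proceedings of the National Academy of Sciences* **27**(4).

Natarajan, K., M. Song, C.-P. Teo. 2009. Persistency model and its applications in choice modeling. *Management Science* **55**(3).

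Pollak, R. A. 1972. Generalized separability. *Econometrica* **40**(3).

Ruan, Y., X. Li, K. Murthy, K. Natarajan. 2022. A nonparametric approach with marginals for modeling consumer choice. arXiv:2208.06115.

Talluri, K., G. van Ryzin. 2004. Revenue management under a general discrete choice model of consumer behavior. *Management Science* **50**(1).

Vulcano, G., G. van Ryzin, R. Ratliff. 2012. Estimating primary demand for substitutable products from sales transaction data. *Operations Research* **60**(2).

Xiong, J., K. Talluri, H. Wang. 2026. Calibrating an imperfect auxiliary predictor for unobserved no-purchase choice. arXiv:2602.11505.

Yan, Z., K. Natarajan, C. P. Teo, C. Cheng. 2022. A representative consumer model in data-driven multi-product pricing optimization. *Management Science* **68**(8).

Zhang, L. n.d. Identification and estimation of market size in discrete choice demand models. Working paper.

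## Appendix A: Proofs

### Proof of Lemma 1

Let $\epsilon=\min\{\ell,L\}$ and $r_0=\min J$. Define

$$
\tau=\frac{m(r_0+\epsilon)-m(r_0)}{\epsilon},\qquad q(h)=m(r_0+h)-m(r_0)-\tau h,\qquad \varphi(z)=f(z)-\tau z.
$$

Then $q(\epsilon)=0$. Applying the hypothesis at $(z+h,r_0)$ and at $(z,r_0+h)$ gives

$$
|\varphi(z+h)-\varphi(z)-q(h)|\le2\eta\qquad(0\le h\le\epsilon;\ z,z+h\in I). \tag{11}
$$

Hence $\beta=\sup_{[0,\epsilon]}|q|$ is finite. Three applications of (11), starting from the left endpoint of $I$, give

$$
|q(h+h')-q(h)-q(h')|\le6\eta\qquad(h,h'\ge0,\ h+h'\le\epsilon).
$$

For $h\le\epsilon/2$, take $h'=h$ to obtain $|q(h)|\le\beta/2+3\eta$. For $h>\epsilon/2$, take $h'=\epsilon-h$ to obtain $|q(h)|\le\beta/2+9\eta$. Thus $\beta\le18\eta$.

Any $z\in I$ is reached from $\min I$ by at most $L/\epsilon$ steps of length $\epsilon$ and one shorter step. By (11),

$$
|\varphi(z)-\varphi(\min I)|\le2\eta L/\epsilon+20\eta\le22\eta L/\epsilon.
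$$

Q.E.D.

### Proof of Corollary 1

(a) By Theorem 1, $r=\log(\tilde S/S)$ is locally constant. It is therefore constant on $P$.

(b) The proof of Theorem 1 shows that $r$ is locally a function of $S$. Each slice $\{x_1,\dots,x_n>0,\ \sum_j x_j=S\}$ is connected, so $r$ is globally a function of $S\in(0,1)$.

Suppose this function is not constant. Then it fails to be locally constant at some value $\bar x$, so (5) holds at every point of the slice $S=\bar x$. On that slice, each $y_j$ takes every value below $\log\bar x$. Hence each $f_j$ with $j\ge1$ is locally affine, and so affine, on $(-\infty,\log\bar x)$. By (5), the slopes agree.

Conversely, suppose that such $\bar x$, $\tau$ and $v_j$ exist. Keep $f_1,\dots,f_n$. Replace $f_0$ by a different continuous, strictly increasing function $\tilde f_0$ that agrees with it outside a compact subinterval of $(-\infty,\log\bar x)$.

Demand is unchanged when $y_0$ lies outside that subinterval. Otherwise, define $\tilde y_0$ in the subinterval by

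$$
\tau\tilde y_0+\tilde f_0(\tilde y_0)=\tau y_0+f_0(y_0),
$$

and put $\tilde y_j=y_j+\tilde y_0-y_0$. These values solve (2) for the new model, so the mix is unchanged. But $r=\tilde y_0-y_0$ is nonzero exactly where $\tilde f_0(y_0)\ne f_0(y_0)$, so $r$ is not constant. Q.E.D.

### Proof of Theorem 2

By invariance of domain, $\boldsymbol p\mapsto(y_1,\dots,y_n)$ is a homeomorphism from $P$ onto a connected open set $Y$.

(a) Take a second model with the same mix, and regard $r=\log(\tilde S/S)$ as a continuous function on $Y$. By (6), the quantity $\tilde f_j(y_j+r)-f_j(y_j)$ equals $\lambda-\tilde\lambda$ for every $j$.

Suppose that $r$ is not constant. Then it takes different values at the ends of some segment in $Y$ parallel to a coordinate axis, say axis $n$. By continuity and the intermediate value theorem, there are nondegenerate closed intervals $H_1,\dots,H_{n-1}$ of equal length, and a nondegenerate closed interval $J$, with the following property. For all $(y_1,\dots,y_{n-1})\in\prod_j H_j$ and $\rho\in J$, some $y_n$ gives a point of $Y$ with $r=\rho$. Therefore

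$$
\tilde f_i(y_i+\rho)-f_i(y_i)=\tilde f_j(y_j+\rho)-f_j(y_j)\qquad(i,j<n),
$$

with all arguments varying independently. Since $n-1\ge2$, the common value is a function $m(\rho)$ of $\rho$ alone.

Lemma 1 with $\eta=0$ shows that $f_1,\dots,f_{n-1}$ are affine on these intervals, with a common positive slope. By (6), these products have logit ratios on a nonempty open subset of $P$, a contradiction.

(b) Let products $1,\dots,n-1$ have logit ratios near $\boldsymbol p^0$, and write $y_j^0=y_j(\boldsymbol p^0)$. By (6),

$$
f_i(y_i)-\tau y_i+v_i=f_j(y_j)-\tau y_j+v_j\qquad(i,j<n)
$$

on a box around $\boldsymbol y^0$. So each of these $f_j$ is affine with slope $\tau$ near $y_j^0$.

Put $r=y_n-y_n^0$, $\tilde y_j=y_j+r$ and $\tilde\lambda=\lambda-\tau r$. Keep $\tilde f_j=f_j$ for $j<n$, and define

$$
\tilde f_n(2y-y_n^0)=f_n(y)+\tau(y-y_n^0).
$$

This function is continuous and strictly increasing, and the map $\boldsymbol y\mapsto\tilde{\boldsymbol y}$ is invertible. Near $\boldsymbol p^0$, the new demand is interior, satisfies (6), and has the same mix. The function $r$ is constant on no open set. Q.E.D.

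### Proof of Lemma 2

Put $\lambda=f_0(y_0)$. System (2) reduces to

$$
\sum_{j\ge1}\exp f_j^{-1}(-p_j-\lambda)=\exp f_0^{-1}(\lambda).
$$

As $\lambda$ increases, the left side decreases continuously from $\infty$ to $0$, and the right side increases continuously from $0$ to $\infty$. So there is a unique solution.

Suppose that $\lambda'>\lambda+\gamma$. Then $y_0'>y_0$, while (2) gives $y_j'<y_j$ for every $j\ge1$. This contradicts $e^{y_0}=\sum_j e^{y_j}$. By symmetry, $|\lambda'-\lambda|\le\gamma$. The remaining bounds follow from (2). Q.E.D.

### Proof of Theorem 3

Write $\theta=K^2\delta/\kappa$. Since $K\ge1$ and $\kappa\le1/4$, we have $4K\delta\le\theta$.

**Step 1: What the design covers.** We prove two facts.

(i) *Every $(z_1,z_2,z_0)\in I_1\times I_2\times I_0$ equals $(y_1,y_2,y_0)(\boldsymbol p)$ for some $\boldsymbol p\in\mathcal P$.*

Let $S^0=e^{y_0^0}$. The remainder $e^{z_0}-e^{z_1}-e^{z_2}$ lies between $\chi e^{-L/2}S^0$ and $e^{L/2}S^0$. Its value at $\boldsymbol p^0$ lies between $\chi S^0$ and $S^0$. So the logarithms of the two values differ by at most $L/2+\log(1/\chi)$.

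For $j\ge3$, put $z_j=f_j^{-1}(f_j(y_j^0)+\zeta)$, and choose $\zeta$ so that $\sum_{j\ge3}e^{z_j}$ equals the remainder. Each $z_j-y_j^0$ has the sign of $\zeta$ and magnitude at least $|\zeta|/D$. Hence $|\zeta|\le D(L/2+\log(1/\chi))$.

The prices given by (2) have the form required in $\mathcal P$, with $|u_1|,|u_2|\le DL$ and $|u_3|\le|\zeta|+DL/2\le A$.

(ii) *If $j\ge1$ and $|f_j(z)-f_j(y_j^0)|\le dL/2$, then some $\boldsymbol p'\in\mathcal P$ has $y_j(\boldsymbol p')=z$, $y_2(\boldsymbol p')\in I_2$ and $y_0(\boldsymbol p')\in I_0$.*

Let $\zeta=f_j(z)-f_j(y_j^0)$, and put $z_i=f_i^{-1}(f_i(y_i^0)+\zeta)$ for every $i\ge1$. Each $z_i$ is within $L/2$ of $y_i^0$. So $\log\sum_i e^{z_i}$ is within $L/2$ of $y_0^0$. The corresponding price is $\boldsymbol p^0+u\mathbf 1$ with $|u|\le DL$, which lies in $\mathcal P$.

**Step 2: All products imply nearly the same scale.** For $j\ge1$, define

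$$
G_j(z,z_0,r)=\tilde f_j(z+r)-f_j(z)+\tilde f_0(z_0+r)-f_0(z_0).
$$

This function is $D$-Lipschitz in each of $z$ and $z_0$. Its difference quotients in $r$ lie in $[2d,2D]$. It therefore has a unique root $r=R_j(z,z_0)$, which is $K/2$-Lipschitz in $z_0$.

Let $r_t=\sigma_t-y_0(\boldsymbol p_t)$. The bound on the value of (9), together with Assumption 2, gives

$$
|G_j(y_j(\boldsymbol p_t),y_0(\boldsymbol p_t),r_t)|\le2D\delta.
$$

Every $\boldsymbol p\in\mathcal P$ is within $d\delta/2$ of some $\boldsymbol p_t$. By Lemma 2, each $y_j(\boldsymbol p)$ is then within $\delta$ of $y_j(\boldsymbol p_t)$. Thus $|G_j(y_j(\boldsymbol p),y_0(\boldsymbol p),r_t)|\le4D\delta$, and the root is within $2K\delta$ of $r_t$. Consequently,

$$
|R_i(y_i(\boldsymbol p),y_0(\boldsymbol p))-R_j(y_j(\boldsymbol p),y_0(\boldsymbol p))|\le4K\delta\qquad(\boldsymbol p\in\mathcal P;\ i,j\ge1). \tag{12}
$$

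Put $R(z_0)=R_1(y_1^0,z_0)$. By (i) and (12),

$$
|R_2(z,z_0)-R(z_0)|\le4K\delta\ \text{ on } I_2\times I_0,\qquad |R_1(z,z_0)-R(z_0)|\le8K\delta\ \text{ on } I_1\times I_0. \tag{13}
$$

**Step 3: The scale is nearly constant.** The set $J=R(I_0)$ is a closed interval of length $\ell\le KL/2$. Suppose that $\ell>0$. For each $r\in J$, choose $z_0\in I_0$ with $R(z_0)=r$, and put $m(r)=f_0(z_0)-\tilde f_0(z_0+r)$. By (13),

$$
|\tilde f_j(z+r)-f_j(z)-m(r)|\le16DK\delta\qquad(j=1,2;\ z\in I_j;\ r\in J).
$$

Lemma 1 applies to $f_1$ and $f_2$ with the same $\tau$. By (8),

$$
\kappa DL\le\frac{22\cdot16\,DK\delta L}{\min\{\ell,L\}}.
$$

Since $\ell\le K\min\{\ell,L\}$, we obtain $\ell\le352\theta$. This also holds if $\ell=0$.

Let $r^*$ be the midpoint of $J$. Then

$$
|R-r^*|\le176\theta\ \text{ on } I_0,\qquad |R_2-r^*|\le177\theta\ \text{ on } I_2\times I_0. \tag{14}
$$

**Step 4: Demand on the full box.** For $j\ge0$, let $\Delta_j(z)=\tilde f_j(z+r^*)-f_j(z)$. Then $G_j(z,z_0,r^*)=\Delta_j(z)+\Delta_0(z_0)$. The first bound in (14) gives $|\Delta_1(y_1^0)+\Delta_0(z_0)|\le352D\theta$ on $I_0$. So $\Delta_0$ varies by at most $704D\theta$ on $I_0$.

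Fix $\boldsymbol p$ with $\|\boldsymbol p-\boldsymbol p^0\|_\infty\le dL/4$, and fix $j\ge1$. By Lemma 2, $y_0(\boldsymbol p)\in I_0$, and $z=y_j(\boldsymbol p)$ satisfies the hypothesis of (ii). Let $\boldsymbol p'$ be the price that (ii) provides. By (12) and (14),

$$
|R_j(z,y_0(\boldsymbol p'))-r^*|\le178\theta,
$$

and hence $|\Delta_j(z)+\Delta_0(y_0(\boldsymbol p'))|\le356D\theta$. It follows that

$$
|\Delta_j(y_j(\boldsymbol p))+\Delta_0(y_0(\boldsymbol p))|\le1060D\theta.
$$

This holds for every $j\ge1$. Thus $(y_j(\boldsymbol p)+r^*)_{j\ge0}$ solves (2) for $\tilde f$ at a price within $1060D\theta$ of $\boldsymbol p$. Lemma 2, applied to $\tilde f$, gives (10).

Finally, all margins on $\Omega$ are nonnegative. By (10), fitted profit lies between $e^{r^*-2120K\theta}$ and $e^{r^*+2120K\theta}$ times true profit. A fitted maximizer therefore earns at least a fraction $e^{-4240K\theta}\ge1-4240K\theta$ of the true maximum. Q.E.D.

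### Proof of Theorem 4

**The models.** Put

$$
\epsilon=\min\{1/2,\ \delta/(8\kappa)\},\qquad \tau_1=1+8\kappa,\qquad \tau_j=1\ \ (j\ge2).
$$

Let $y_0^0=-2A-2$ and $y_j^0=y_0^0-\log n$ for $j\ge1$. The base price $\boldsymbol p^0$ is chosen below. Define a reference model by

$$
f_j(y)=\tau_j(y-y_j^0)-p_j^0\quad(j\ge1),\qquad f_0(y)=y-y_0^0\quad(y\le-1).
$$

On $(-1,0)$, continue $f_0$ continuously as a constant minus $\log(1-e^y)$.

Let $\psi(y)$ be $y-y_0^0$ truncated to $[-1,1]$. The two models in the theorem keep $f_1,\dots,f_n$ and replace $f_0$ by $f_0^\pm=f_0\pm\epsilon\psi$.

All three are SRCMs with interior demand at every price, and all have mix $1/n$ at $\boldsymbol p^0$. Thus $\chi\ge1-\tfrac23e^{1/3}>0.06$, and (7) holds for $A\ge7$.

Apply Lemma 2 to the versions of $f_0^\pm$ that continue with slope one beyond $-1$. It shows that $y_0\le-2$ whenever $\|\boldsymbol p-\boldsymbol p^0\|_\infty\le A$. So Assumption 1 holds. The expression in (8) equals $\frac1{2L}\cdot\frac{8\kappa L}{4}=\kappa$.

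**The mixes are close at every price.** At a fixed price, let $\lambda=f_0(y_0)$ and $\lambda^\pm=f_0^\pm(y_0^\pm)$. Suppose that $\lambda^\pm>\lambda+\epsilon$. Then every product has lower demand than in the reference model, so $y_0^\pm<y_0$. This gives $\lambda^\pm<\lambda+\epsilon$, a contradiction. The other direction is symmetric, so $|\lambda^\pm-\lambda|\le\epsilon$.

Now $y_j^\pm-y_j=-(\lambda^\pm-\lambda)/\tau_j$ for $j\ge1$, and $y_0^\pm-y_0$ lies between the smallest and largest of these changes. Hence

$$
|\log s_j^\pm-\log s_j|\le\epsilon(1-1/\tau_1)\le8\kappa\epsilon\le\delta.
$$

Reporting the reference mix in every experiment therefore satisfies Assumption 2 for both models. With these reports, the procedure's output has the same distribution under both.

**The optimal prices differ.** Let $h=1/24=dL/4$, let $\boldsymbol p^1=\boldsymbol p^0-h\mathbf 1$, and let $\Omega=\{\boldsymbol p^0,\boldsymbol p^1\}$. Define

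$$
\Phi(u)=\log\Big(\frac1n\sum_{j=1}^n e^{u/\tau_j}\Big).
$$

Then $\Phi(0)=0$ and $1/2\le\Phi'\le1$. For $c\in[1/2,3/2]$, let $g(c)$ solve $g=\Phi(h-cg)$. We have $h/(2+c)\le g(c)\le h$, and

$$
g'(c)=-\frac{g\,\Phi'}{1+c\,\Phi'}\le-\frac{h}{(2+c)^2}\le-\frac1{294}.
$$

By (2), moving from $\boldsymbol p^0$ to $\boldsymbol p^1$ raises $\log S$ by $g(1)$ in the reference model, and by $g(1\pm\epsilon)$ in the other two.

Choose $\boldsymbol p^0=\mu\mathbf 1$, where $\mu=h/(1-e^{-g(1)})>h$. The two prices in $\Omega$ then earn equal profit in the reference model. Under $f_0^+$, the price $\boldsymbol p^1$ earns at most $e^{-\epsilon/294}$ times as much as $\boldsymbol p^0$. Under $f_0^-$, the same holds with the two prices exchanged.

Under one of the two models, the procedure selects the worse price with probability at least $1/2$. Its expected relative loss there is at least

$$
\tfrac12\big(1-e^{-\epsilon/294}\big)\ge\frac{\epsilon}{600}\ge\frac{\min\{1,\delta/\kappa\}}{4800}.
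$$

Q.E.D.
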